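\documentclass[11pt]{article}
\usepackage[totalwidth=13.0cm,totalheight=20.0cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,tikz,xspace}
\usepackage[small]{caption}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\NP}{\textsf{NP}}
\newcommand{\mwdp}{\textsc{MWDP}\xspace}
\newcommand{\mwop}{\textsc{MWOP}\xspace}
\newcommand{\mwsdp}{\textsc{MWSDP}\xspace}
\newcommand{\maxcut}{\textsc{MaxCut}\xspace}
\newcommand{\F}{\mathcal{F}}

\title{A Short Proof of the Dichotomies for the\\ Maximum Weighted Digraph Partition Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Deligkas, Eiben, Gutin, Neary and Yeo classified the complexity of the Maximum Weighted Digraph Partition problem, with nonnegative arc weights, for every family of real $2\times2$ matrices. We give a short proof of their dichotomy on arbitrary, oriented and symmetric digraphs. All the hard cases follow from one reduction from \maxcut, which replaces each edge by a fixed oriented graph with at most seven arcs.
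\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the \textsc{Maximum Weighted Digraph Partition} problem (\mwdp) of Deligkas, Eiben, Gutin, Neary and Yeo~\cite{DEGNY}. They proved a complexity dichotomy for it and applied the dichotomy to polymatrix games and to problems in graph theory. We reprove the dichotomy in Sections~\ref{sec:poly} and~\ref{sec:hard}, and make some further observations in Section~\ref{sec:disc}. We begin with the definitions.

\paragraph{\textsc{Maximum Weighted Digraph Partition}$(\F)$.}
Fix a family $\F$ of real $2\times2$ matrices. The input $(D,c,f)$ of $\mwdp(\F)$ consists of
\begin{itemize}
\item a digraph $D$ without loops or parallel arcs;
\item a real weight $c(uv)\ge0$ for each arc $uv$;
\item a matrix $f(uv)\in\F$ for each arc $uv$.
\end{itemize}
We view a partition $(X_1,X_2)$ of $V(D)$, in which a part may be empty, as a \emph{coloring} $x\colon V(D)\to\{1,2\}$. The task is to find a coloring of largest \emph{weight}
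\[
w(x)=\sum_{uv\in A(D)}c(uv)\,f(uv)_{x(u)x(v)} .
\]
The problem is called $\mwop(\F)$ if $D$ must be \emph{oriented} (no two arcs are opposite), and $\mwsdp(\F)$ if $D$ must be \emph{symmetric} (the arcs come in opposite pairs).

The dichotomy is phrased in terms of three conditions on a matrix $M=(m_{ij})$.
\begin{itemize}
\item \textbf{Property (a):} $m_{11}+m_{22}\ge m_{12}+m_{21}$.
\item \textbf{Property (b):} $m_{11}$ is a largest entry of $M$.
\item \textbf{Property (c):} $m_{22}$ is a largest entry of $M$.
\end{itemize}

\begin{theorem}[\cite{DEGNY}]\label{thm:main}
If one of Properties (a), (b), (c) is shared by all matrices in $\F$, then $\mwdp(\F)$, $\mwop(\F)$ and $\mwsdp(\F)$ are solvable in polynomial time. Otherwise all three problems are \NP-hard.
\end{theorem}

As is implicit in~\cite{DEGNY}, arithmetic on real numbers is exact. For rational data all numbers below are rational and the proof works in the usual bit model; see also Section~\ref{sec:disc}. We use two classical facts. A minimum $(s,t)$-cut in a multigraph with nonnegative capacities can be found in strongly polynomial time~\cite{EK}. The problem \maxcut, of finding a cut with the most edges in a simple unweighted graph, is \NP-hard~\cite{GJS}.

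\vspace{2mm}

Most of the work in~\cite{DEGNY} lies in the hardness of $\mwop(\F)$. It is obtained from three reductions: two from \maxcut, and one from $2$-coloring linear $3$-uniform hypergraphs, which is first shown to be hard. Between them they use nine gadgets that force the colors of certain vertices by means of large weights.

The proof below forces no colors. We leave the auxiliary vertices free and ask only which color a gadget \emph{prefers} at the vertex where it is attached. The strength of the preference need not be computed, since scaling turns it into any strength we want. As a result, the choice and analysis of the auxiliary gadgets depend only on the positions of the largest entries of the matrices. If the largest entries of some matrix are exactly its two off-diagonal ones, then a path of three arcs simulates an edge of \maxcut (Lemma~\ref{lem:path}). If not, then for each color an arc or a triangle prefers that color (Lemma~\ref{lem:bias}). Two such preferences turn any matrix violating Property~(a) into an edge of \maxcut (Lemma~\ref{lem:cancel}).

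\vspace{2mm}

The general plan, of producing unary terms and combining them with a function that is not supermodular to simulate a cut, comes from constraint satisfaction. The analogous dichotomy for $\{0,1\}$-valued Boolean constraints is due to Creignou~\cite{Creignou} and to Khanna, Sudan, Trevisan and Williamson~\cite{KSTW}. Our three lemmas play the roles of their Lemmas 4.5, 4.6 and 4.11, which are summarized in~\cite[Section~2.3]{JW}. Cohen, Cooper, Jeavons and Krokhin~\cite{CCJK} classified valued Boolean constraints, and Thapper and \v{Z}ivn\'y~\cite{TZ} classified rational-valued constraints on all finite domains. The three tractable classes of Theorem~\ref{thm:main} already appear in~\cite{CCJK}. However, instances in~\cite{CCJK,TZ} may have loops and several constraints on one pair of variables, so those theorems do not by themselves give hardness on oriented graphs.

Our case distinction uses the pattern in condition (MC) of~\cite{TZ}. In~\cite[Lemma~1]{TZ} the two diagonal values of such a function are equalized by a unary correction built from a loop. We do this instead by subdividing an edge twice, a familiar operation for \maxcut. The arcs and the triangle in Lemma~\ref{lem:bias} also occur within the forcing gadgets of~\cite{DEGNY}; for the triangle, see Case~2 in the proof of their Theorem~12. The polynomial part is the classical reduction to minimum cut~\cite{Hammer,PR}, included to keep the proof complete.

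\section{Proving the Polynomial Cases}\label{sec:poly}

Write $[\,\cdot\,]$ for the indicator of a statement. Given a matrix $M$, put
\[
d=\tfrac12(m_{12}+m_{21}-m_{11}-m_{22}),\quad
p=m_{21}-m_{11}-d,\quad q=m_{12}-m_{11}-d .
\]
Checking the four entries gives
\begin{equation}\label{eq:split}
m_{ij}=m_{11}+p\,[i=2]+q\,[j=2]+d\,[i\ne j]\qquad(i,j\in\{1,2\}).
\end{equation}
Property (a) says precisely that $d\le0$. Both halves of the proof use this identity.

\begin{theorem}\label{thm:a}
If every matrix in $\F$ has Property (a), then $\mwdp(\F)$ is solvable in polynomial time.
\end{theorem}

\begin{proof}
Apply \eqref{eq:split} to every arc and collect terms. This gives numbers $K$, $\ell_v$ and $k_{uv}$, with $k_{uv}\ge0$ by Property (a), such that for every coloring $x$,
\[
-w(x)=K+\sum_{v\in V(D)}\ell_v\,[x(v)=2]+\sum_{uv\in A(D)}k_{uv}\,[x(u)\ne x(v)].
\]
Form an undirected multigraph on $V(D)\cup\{s,t\}$. Each arc $uv$ gives an edge $uv$ of capacity $k_{uv}$. Each vertex $v$ is joined by an edge of capacity $|\ell_v|$ to $s$ if $\ell_v\ge0$, and to $t$ otherwise. To the cut $(X_1\cup\{s\},X_2\cup\{t\})$ this last edge contributes $\ell_v[x(v)=2]$ in the first case and $\ell_v[x(v)=2]-\ell_v$ in the second. So the capacity of the cut is $-w(x)$ plus a constant, and a minimum $(s,t)$-cut gives an optimal coloring.
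\end{proof}

\begin{proposition}\label{prop:bc}
If every matrix in $\F$ has Property (b), or every matrix in $\F$ has Property (c), then $\mwdp(\F)$ is solvable in polynomial time.
\end{proposition}

\begin{proof}
The constant coloring $1$, respectively $2$, maximizes every term of $w(x)$.
\end{proof}

\section{Proving \NP-Hardness in the Remaining Cases}\label{sec:hard}

Throughout this section, each of Properties (a), (b), (c) fails for some matrix in $\F$. Subtracting a constant from all entries of a matrix preserves the three properties, and changes the weights of all colorings of an instance by the same amount. We may therefore assume that
\begin{center}
\emph{the largest entry of every matrix in $\F$ is $0$.}
\end{center}
Thus every arc contributes at most $0$ to the weight of a coloring. Call a matrix \emph{cut-like} if both its off-diagonal entries are $0$ and both its diagonal entries are negative. The diagonal entries need not be equal.

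A \emph{gadget} is an instance of $\mwop(\F)$ with one or two distinguished vertices, its \emph{terminals}. Its \emph{value} $g(i)$, or $g(i,j)$, is the largest weight of a coloring that gives the terminals the indicated colors. An \emph{edge gadget} is a gadget with two terminals such that, for some constants $\kappa$ and $d$,
\begin{equation}\label{eq:edge}
g(i,j)=\kappa+d\,[i\ne j]\quad\text{and}\quad d>0 .
\end{equation}
We show that an edge gadget always exists. Fig.~\ref{fig:gadgets} displays the pieces.

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth,
 t/.style={circle,draw,fill=gray!30,minimum size=15pt,inner sep=0pt,font=\small},
 n/.style={circle,draw,minimum size=15pt,inner sep=0pt,font=\small},
 l/.style={font=\scriptsize}]
\node[t] (a1) at (0,0) {$u$};
\node[n] (a2) at (0,1.4) {$y$};
\node[n] (a3) at (1.6,1.4) {$z$};
\node[t] (a4) at (1.6,0) {$v$};
\draw[->] (a1) -- node[l,left] {$N$} (a2);
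\draw[->] (a2) -- node[l,above] {$N$} (a3);
\draw[->] (a3) -- node[l,right] {$N$} (a4);
\node at (0.8,-0.8) {(i)};
\node[t] (b1) at (4.8,0) {$v$};
\node[n] (b2) at (4.8,1.4) {$y$};
\draw[->] (b1) -- node[l,left] {$R$} (b2);
\node[t] (c1) at (6.5,0) {$v$};
\node[n] (c2) at (6.5,1.4) {$y$};
\draw[->] (c2) -- node[l,left] {$R$} (c1);
\node[t] (d1) at (8.8,0) {$v$};
\node[n] (d2) at (8,1.4) {$y$};
\node[n] (d3) at (9.6,1.4) {$z$};
\draw[->] (d1) -- node[l,left] {$R$} (d2);
\draw[->] (d1) -- node[l,right] {$R$} (d3);
\draw[->] (d2) -- node[l,above] {$S$} (d3);
\node at (7,-0.8) {(ii)};
\end{tikzpicture}
\caption{(i) The edge gadget of Lemma~\ref{lem:path}. (ii) The three possible gadgets of Lemma~\ref{lem:bias}. Terminals are shaded, and each arc is labeled with its matrix.}\label{fig:gadgets}
\end{figure}

\subsection{Building an Edge Gadget When Some Matrix Is Cut-Like}

\begin{lemma}\label{lem:path}
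If $\F$ contains a cut-like matrix $N$, then there is an edge gadget.
\end{lemma}

\begin{proof}
Take a directed path $uyzv$ with terminals $u,v$, and give each arc matrix $N$ and weight $1$. Let $\kappa=\max\{n_{11},n_{22}\}<0$.

If $u$ and $v$ have different colors, the alternating coloring has weight $0$, which is best possible. If they have the same color $i$, then some arc has ends of equal color, so the weight is at most $\kappa$. This bound is attained: with $j$ the other color, the colorings $(i,i,j,i)$ and $(i,j,j,i)$ have weights $n_{ii}$ and $n_{jj}$. Hence \eqref{eq:edge} holds with $d=-\kappa$.
\end{proof}

\subsection{Building an Edge Gadget When No Matrix Is Cut-Like}

\begin{lemma}\label{lem:bias}
If $\F$ contains no cut-like matrix, then for every real $\lambda$ there is a gadget with one terminal whose value satisfies $g(2)-g(1)=\lambda$.
\end{lemma}

\begin{proof}
For $\lambda=0$ take a single vertex. Exchanging the names of the colors swaps Properties (b) and (c) and preserves all our assumptions, so let $\lambda>0$. Since we may scale the arc weights, it suffices to find a gadget with unit weights and $g(1)<0=g(2)$.

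As Properties (b) and (c) each fail, there are $R,S\in\F$, possibly equal, with $r_{11}<0$ and $s_{22}<0$. Call the terminal $v$.
\begin{itemize}
\item If $r_{12}<0$, take one arc $vy$ with matrix $R$. The first row of $R$ is negative, so the second row contains a $0$. Thus $g(1)<0=g(2)$.
\item If $r_{21}<0$, take one arc $yv$ with matrix $R$, and argue with columns instead.
\item Otherwise $r_{12}=r_{21}=0$, and then $r_{22}=0$ because $R$ is not cut-like. Take arcs $vy$ and $vz$ with matrix $R$, and an arc $yz$ with matrix $S$. If $v$ has color $2$, then $vy$ and $vz$ always contribute $0$, and we can color $y,z$ to select a zero entry of $S$. So $g(2)=0$. If $v$ has color $1$, then $vy$ and $vz$ both contribute $0$ only when $y$ and $z$ have color $2$, and then $yz$ contributes $s_{22}<0$. So $g(1)<0$.\qedhere
\end{itemize}
\end{proof}

\begin{lemma}\label{lem:cancel}
If $\F$ contains no cut-like matrix, then there is an edge gadget.
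\end{lemma}

\begin{proof}
Choose $M\in\F$ violating Property (a) and write it as in \eqref{eq:split}, so that $d>0$. Take terminals $u,v$ and an arc $uv$ with matrix $M$ and weight $1$. By Lemma~\ref{lem:bias}, there are disjoint gadgets with terminals $u$ and $v$, respectively, whose values are $\alpha-p\,[i=2]$ and $\beta-q\,[j=2]$ for some constants $\alpha,\beta$. Together with the arc $uv$ they form an oriented graph, and by \eqref{eq:split} its value is
\[
m_{ij}+\alpha-p\,[i=2]+\beta-q\,[j=2]=(m_{11}+\alpha+\beta)+d\,[i\ne j].\qedhere
\]
\end{proof}

\subsection{Reducing from \maxcut}

\begin{theorem}\label{thm:hard}
If each of Properties (a), (b), (c) fails for some matrix in $\F$, then $\mwop(\F)$ and $\mwsdp(\F)$ are \NP-hard.
\end{theorem}

\begin{proof}
Fix an edge gadget, using Lemma~\ref{lem:path} or Lemma~\ref{lem:cancel}. Given a simple graph $G$, replace each edge by a copy of the gadget whose terminals are the ends of that edge, in either order, and whose other vertices are new. Two copies share at most one vertex, so the resulting digraph is oriented.

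Once $V(G)$ is colored, the copies can be optimized independently. By \eqref{eq:edge}, the best extension of a coloring of $V(G)$ that cuts $k$ edges has weight $\kappa|E(G)|+dk$. Since $d>0$, every optimal coloring restricts to a maximum cut of $G$. The construction takes linear time, so $\mwop(\F)$ is \NP-hard.

Now add the opposite of every arc, with weight $0$ and any matrix in $\F$. The digraph becomes symmetric and no coloring changes its weight. So $\mwsdp(\F)$ is \NP-hard as well.
\end{proof}

Both $\mwop(\F)$ and $\mwsdp(\F)$ are restrictions of $\mwdp(\F)$. Hence Theorem~\ref{thm:a}, Proposition~\ref{prop:bc} and Theorem~\ref{thm:hard} together prove Theorem~\ref{thm:main}.

\section{Discussion}\label{sec:disc}

The edge gadget has at most seven arcs. It is acyclic and has no directed path from its second terminal to its first. If we number the vertices of $G$ and always place the first terminal at the smaller end of an edge, then the oriented graph in Theorem~\ref{thm:hard} is acyclic. So the same dichotomy holds on acyclic digraphs.

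The gadget uses at most three distinct arc weights. They depend only on $\F$, and they are rational if the matrices are. For irrational matrices one can still insist on rational arc weights, at the price of a stronger fact that Theorem~\ref{thm:main} does not need: for some $\varepsilon>0$, it is \NP-hard to approximate \maxcut within a factor $1-4\varepsilon$~\cite{ALMSS,PY}. Replace the arc weights by fixed positive rationals so close to them that the weight of each coloring of the gadget changes by at most $\varepsilon d$. An optimal coloring of the new instance then gives a cut within $2\varepsilon|E(G)|$ edges of the maximum. As the maximum is at least $|E(G)|/2$, this is a $(1-4\varepsilon)$-approximation.

Deligkas et al.~\cite{DEGNY} also ask about bipartite symmetric digraphs and about partitions into more than two parts. The argument above does not address these questions: the digraphs it builds need not be bipartite, and both \eqref{eq:split} and Lemma~\ref{lem:bias} rely on there being only two colors.

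\end{document}
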